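# The Separation Dimension: What Must Be Known About the Dynamics in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much an agent must know about the dynamics so that polynomially many samples can correct the rest, in a state space of any size. The answer is a combinatorial parameter of the next-state expectations, which we call the separation dimension. For every class of dynamics closed under post-processing of the next state, it determines the sample complexity of agnostic policy search up to a polynomial. A dichotomy follows. If the dimension is finite at one nontrivial scale, however coarse, then online policy search and globally optimal planning with a simulator reach any accuracy with polynomially many samples. Otherwise, both need exponentially many samples in the horizon. For an approximate model of bounded complexity, the boundary is a KL error of exactly one bit per transition.

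## 1 Introduction

A reinforcement learning (RL) agent in a large state space needs prior knowledge of the dynamics $P$. A model-based agent has an approximate model $\hat P$, or a class of models. A model-free agent has features with which to estimate next-state expectations $P\phi$. In both cases, the knowledge amounts to a class $\mathcal P$ of kernels that the agent considers possible.

Such knowledge is rarely precise. Rakhsha et al. (2024) showed that an inaccurate model can be corrected with queries for next-state expectations. Their control guarantee needs a model error below the inverse horizon, and it inherits the error of the queries. When the queries are estimated from samples in a large state space, some other accurate prior knowledge must therefore be available. This leaves a basic question open: *which prior knowledge of the dynamics can be corrected to arbitrary accuracy by a polynomial number of samples?*

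We give a necessary and sufficient condition. For a scale $\rho\le1$, the separation dimension $d(\rho)$ is the largest number of states on which next-state expectations of bounded functions can take every sign pattern with margin $\rho$. For $\rho$ near one, it counts states that can be split in every possible way into two groups with nearly disjoint successors.

Regression to accuracy $\epsilon$ depends on shattering at scales of order $\epsilon$. Our main result shows that RL, with finitely many actions, needs much less. An agent can use the coarse scale $\epsilon^{1/m}$ if it also explores all action sequences of length $O(m)$. For every class closed under post-processing, no algorithm improves on the best choice of $m$ by more than a polynomial (Theorem 1). We assume no value function class, Bellman completeness, coverage, or reward structure.

Section 3 states the characterization and applies it to approximate models. Sections 4 and 5 give the algorithms.

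## 2 Background

We consider MDPs with a countable state space $\mathcal X$, $A\ge2$ actions, horizon $H\ge2$, and a known initial state $x_1$. Action $a$ at step $h<H$ has an unknown kernel $P_{h,a}$ in a known nonempty class $\mathcal P$ of Markov kernels on $\mathcal X$. The rewards $r_h(x,a)\ge0$ are unknown and deterministic, with $\sum_h\sup r_h\le1$.

We write $P\phi(x)=\sum_yP(y|x)\phi(y)$. A policy $\pi$ has value functions $V_h^\pi$, return $J(\pi)=V_1^\pi(x_1)$, and state distributions $p_h^\pi$. We study two problems, each with success probability $2/3$.

- **Policy search.** The agent receives a class $\Pi$ of deterministic Markov policies with $\log|\Pi|\le\Lambda$. It plays episodes from $x_1$ and must output a policy, not necessarily in $\Pi$, with return at least $\max_\Pi J-\epsilon$. Let $N_{\rm ep}$ be the minimax number of episodes for the worst such $\Pi$.
- **Planning.** At any step and state that it has already reached, the agent may request the reward and a fresh successor for any action. It must estimate the unrestricted optimal value $V_1^*(x_1)$ within $\epsilon$. Let $N_{\rm sim}$ be the minimax number of requests.

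Throughout, $\epsilon\le1/(8H)$ and $\Lambda\ge H\log A$. These restrictions do not affect whether the sample complexity is polynomial.

We call $\mathcal P$ **closed** if $PQ\in\mathcal P$ for every $P\in\mathcal P$ and every kernel $Q$. A closed class restricts how the next state depends on the current one, but not how the next state is represented. Examples include linear MDPs with arbitrary emission measures, low-rank MDPs with a feature class, and kernels that are Lipschitz in total variation. By the data processing inequality, their KL and total variation neighborhoods are closed too.

### 2.1 Impact of model error

Guarantees for misspecified linear MDPs contain an error proportional to the misspecification (Jin et al., 2020; Vial et al., 2022). Amortila et al. (2024) prevent distribution shift from amplifying such an error, but the error remains. Wagenmaker et al. (2024) reach arbitrary accuracy with an inaccurate simulator, assuming a small mismatch, an exactly low-rank environment, and Bellman completeness.

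Without assumptions on the dynamics, both of our problems are exponentially hard (Kearns et al., 2002; Krishnamurthy et al., 2016). Policy search remains hard under coverability (Krishnamurthy et al., 2025), and is exponential in the rank when no features are given (Sekhari et al., 2021). Jia et al. (2023) characterize policy search with a simulator in terms of $\Pi$, for arbitrary dynamics. We ask the complementary question, with $\mathcal P$ restricted and $\Pi$ arbitrary. The general upper and lower bounds of Foster et al. (2021) differ by a model estimation term or a convexification of the class, so they do not settle it.

### 2.2 Partial concept classes

A partial concept is a $\{\pm1\}$-valued function that may be undefined at some points. A set is shattered if every sign pattern on it is realized by a concept defined on the whole set. We use the following compression theorem, obtained by boosting the one-inclusion predictor.

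**Lemma 1 (Alon et al., 2021).** *For a partial concept class of VC dimension $d\ge1$, there is a map $\mathrm{Rec}$ from sequences of labeled points to total functions with the following property. For every concept and every set of at most $n$ points on which it is defined, $n\ge2$, some sequence of $O(d\log n)$ of these points, with their labels, is mapped to a function that agrees with the concept on the whole set.*

## 3 The Separation Dimension

A finite set $S\subseteq\mathcal X$ is **$\rho$-separated** if for every $\sigma:S\to\{\pm1\}$ there are $P\in\mathcal P$ and $\phi:\mathcal X\to[-1,1]$ with
$$\sigma(x)\,P\phi(x)\ge\rho\qquad\text{for all }x\in S.$$
The **separation dimension** $d(\rho)=d_{\mathcal P}(\rho)$ is the supremum of the sizes of such sets. It is the fat-shattering dimension (Kearns and Schapire, 1994) of the next-state expectations, with the level fixed at zero. It is at least one and is nonincreasing in $\rho$.

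### 3.1 Characterization

Define
$$\mathfrak D=\min\Big\{A^H,\ \min_{1\le m\le H}\max\big\{A^m,\ d(\epsilon^{1/m})\big\}\Big\}.$$
Below, $c$ denotes an absolute constant.

**Theorem 1.**

*(a) For every class $\mathcal P$, $\;N_{\rm ep}\le(\mathfrak D/\epsilon)^c\,\Lambda$.*

*(b) If $\mathcal P$ is closed, then $\mathfrak D\le\big(A(N+1)/\epsilon\big)^c$ for both $N=N_{\rm ep}$ and $N=N_{\rm sim}$.*

Thus $N_{\rm ep}$ and $\mathfrak D$ are polynomially equivalent, up to factors polynomial in $A$, $1/\epsilon$ and $\Lambda$. The exponents do not depend on the class, and the number of states does not appear.

**Theorem 2.** *For every class $\mathcal P$, every integer $1\le m\le1/\epsilon$, and $\rho=\epsilon^{1/m}$,*
$$N_{\rm sim}\le\Big(\frac{d(\rho)}{\epsilon}\Big)^{c}\Big(\frac{A}{1-\rho}\Big)^{cm}.$$
*The algorithm also returns an $\epsilon$-optimal policy that uses at most this many simulator requests per episode.*

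**Corollary 1.** *For a closed class and any fixed $A\ge2$, the following are equivalent:*

1. *$d(\rho)<\infty$ for some $\rho<1$;*
2. *$N_{\rm ep}$ is polynomial in $H$, $1/\epsilon$ and $\Lambda$;*
3. *$N_{\rm sim}$ is polynomial in $H$ and $1/\epsilon$.*

*If they fail, both sample complexities are $A^{\Omega(H)}$ at $\epsilon=1/(8H)$.*

Condition 1 allows infinite dimension at all finer scales. In that case, next-state expectations cannot be learned to small error from any bounded number of samples, yet policy search and planning have no error floor.

### 3.2 Approximate models

For $\rho_0\in(0,1]$, let
$$\kappa(\rho_0)=\tfrac12\big[(1+\rho_0)\log(1+\rho_0)+(1-\rho_0)\log(1-\rho_0)\big].$$
This function increases from $0$ to $\log2$. For a nonempty model class $\hat{\mathcal P}$, let $\mathcal P_\kappa$ contain every $P$ such that $\sup_xD_{\rm KL}(P(\cdot|x)\,\|\,\hat P(\cdot|x))\le\kappa$ for some $\hat P\in\hat{\mathcal P}$.

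**Proposition 1.** *Let $\kappa=\kappa(\rho_0)$. For $\rho_0<\rho\le1$, we have $d_{\mathcal P_\kappa}(\rho)\le d_{\hat{\mathcal P}}(\rho-\rho_0)$. If $\hat{\mathcal P}$ is closed and $\mathcal X$ is infinite, then $\mathcal P_\kappa$ is closed and $d_{\mathcal P_\kappa}(\rho_0)=\infty$.*

If the models are linear in one of $F$ feature maps of dimension $r$, Sauer's lemma gives $d_{\hat{\mathcal P}}=O(r+\log F)$ at every scale. For a finite set of models whose rows satisfy $\sum_y\hat P(y|x)^2/\nu(y)\le C$ for a distribution $\nu$, Appendix B shows that $d_{\hat{\mathcal P}}(\rho)\le C|\hat{\mathcal P}|^2/\rho^2$.

In both cases, any fixed KL error below $\log2$ can be corrected with polynomially many samples, for fixed $A$. At $\log2$, exponentially many are needed even for rank-one models. For comparison, the control bound of Rakhsha et al. (2024) needs a KL error of order $(1-\gamma)^2$ at discount $\gamma$, although it places no restriction on the complexity of the model.

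## 4 Correction from Episodes

Fix $m\le1/\epsilon$ and set
$$\rho=\epsilon^{1/m},\qquad d=d(\rho)<\infty,\qquad \theta=\rho^{1/4},\qquad \omega=\frac{\epsilon}{48H^2}.$$
Since $\epsilon\le1/16$, we have $1-\theta\ge1-2^{-1/m}\ge\epsilon/2$. We call a number **moderate** if it is at most $(dA^m/\epsilon)^{O(1)}$.

A function $u:\mathcal X\times[A]\to[-1,1]$ is a **weak predictor** of $\phi:\mathcal X\to[-1,1]$ at step $h$ if $|u(x,a)-P_{h,a}\phi(x)|\le\theta$ for all $x,a$. The zero function has error at most one, so this is a mild requirement.

A partial class of finite VC dimension need not extend to a total class of finite VC dimension (Alon et al., 2021). We therefore build candidate predictors from unlabeled data, in the manner of the non-uniform covers of Hopkins et al. (2022).

**Lemma 2.** *Let $\lambda$ be a distribution on $\mathcal X$ and $\xi,\delta\in(0,1/2)$. From $n\le\mathrm{poly}(Ad/(\rho\xi))\log(1/\delta)$ draws from $\lambda$, one can build a class $\mathcal G$ with $\log|\mathcal G|=O(Ad\rho^{-1}\log^2n)$ and the following property. For each fixed $h$ and $\phi$, with probability at least $1-\delta$, some $u\in\mathcal G$ agrees with a weak predictor $u^\circ$ of $\phi$ outside a set of states of $\lambda$-mass at most $\xi$.*

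The same dimension limits the exploration needed. Given policies $\pi_0,\dots,\pi_T$, call $\pi_t$ with $t\ge1$ **novel** if there are a step $h$ and a set $S$ with
$$p_h^{\pi_t}(S)\ge2\omega,\qquad \frac1t\sum_{i<t}p_h^{\pi_i}(S)\le\frac{\omega}{2T^2}.$$

**Lemma 3.** *There is a moderate $T$ such that, for any randomized Markov policies $\pi_0,\dots,\pi_T$, some $\pi_t$ with $t\ge1$ is not novel.*

The proof derives an approximate form of coverability (Xie et al., 2023) from the dimension bound.

Next, we turn weak predictions into accurate values. A weak predictor leaves a residual smaller by a factor $\theta$. That residual can be predicted again one step earlier. Given a window length $k$ and functions $u_{h,l}$ with values in $[-1,1]$, define the trajectory statistics
$$F_h=\sum_{l=h}^{\min(h+k-1,H)}\Big[r_l(x_l,a_l)+\theta^{h+k-1-l}u_{h,l}(x_l,a_l)\Big],\qquad Y_h=\frac{F_h-r_h(x_h,a_h)-F_{h+1}}{3H},$$
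where $F_{H+1}=0$ and $u_{h,H}=0$. At most one reward survives in $Y_h$, so $|Y_h|\le1$.

**Lemma 4.** *Fix $\pi$ and $h$. One can specify a target for each $u_{h,l}$, depending only on the MDP, $\pi$, and $(u_{h,l'})_{l'>l}$, such that if each $u_{h,l}$ is a weak predictor of its target at step $l$, then*
$$\big|\mathbb E^\pi[F_h\mid x_h=x]-V^\pi_h(x)\big|\le\theta^k\qquad\text{for all }x.$$

The statistic $F_h$ is a future-dependent value function in the sense of Uehara et al. (2023). Repeated correction of a residual also underlies operator splitting (Rakhsha et al., 2022).

Finally, we must reject wrong candidates. The agent may never see a state twice, so it can measure only averages of $Y_h$, in which errors can cancel. The next lemma shows that weak predictors supply enough tests to rule out harmful cancellation.

**Lemma 5.** *There are an integer $L=O(m)$, a threshold $t_0$, and numbers $\beta\le\omega$ and $K\ge1$, with $1/\beta$ and $K$ moderate, such that the following holds. Let $x_0,\dots,x_L$ be a Markov chain with kernels $P_l$. Let $y:\mathcal X\to[-1,1]$ and $y_l=P_l\cdots P_{L-1}y$.*

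*There is a list of at most $K$ pairs $(l,\phi)$ with $\|\phi\|_\infty\le1$, depending only on the kernels and $y$, with this property. For each pair, choose any $u$ with $\|u-P_l\phi\|_\infty\le\theta$, and form the indicator $\mathbf 1\{u(x_l)>t_0\}$. If*
$$|\mathbb E[w\,y(x_L)]|\le\beta\,\mathbb E w+\zeta\tag{4.1}$$
*for every product $w$ of at most two of these indicators, including $w=1$, then*
$$\mathbb E\big(|y_0(x_0)|-\omega\big)_+\le K\zeta.$$

The window $L$ does not depend on $\zeta$. More data can therefore shrink the exceptional set without lengthening the window, which keeps $d$ out of the exponent. Amortila et al. (2024) separate approximation error from tail probability in a similar way for regression.

Let $k=O(m)$ be the least integer with $\theta^k\le\beta$, and let $\zeta=\omega^2/(2KT^2)$. Our algorithm follows the optimistic elimination scheme of Jiang et al. (2017).

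> **Algorithm 1.** Choose any $\pi_0\in\Pi$. For $t=1,\dots,T$:
>
> 1. Let $\mu$ be the uniform mixture of $\pi_0,\dots,\pi_{t-1}$. Let $\lambda$ be the law of $x_l$ when a pair $h\le l$ is drawn uniformly, $\mu$ is followed before step $h$, and the remaining actions are uniform.
> 2. Build independent classes $\mathcal G_1,\dots,\mathcal G_{H-1},\mathcal G'$ for $\lambda$ using Lemma 2. A *hypothesis* is a policy $\pi\in\Pi$ together with functions $u_{h,l}\in\mathcal G_l$.
> 3. Let $\mathbb E_h^\pi$ denote following $\mu$ before step $h^-=\max(1,h-L)$ and $\pi$ from then on. For every hypothesis, estimate within $\zeta/8$ its *prediction* $\mathbb E^\pi F_1$ and all its *tests* $\mathbb E_h^\pi[w(\pm Y_h-\beta)]$. Here $w$ is any product of at most two indicators $\mathbf 1\{u(x_l,a_l)>t_0\}$ with $u\in\mathcal G'$ and $h^-\le l<h$.
> 4. Among hypotheses whose estimated tests are all at most $\zeta/2$, choose one with the largest estimated prediction. Let $\pi_t$ be its policy, or $\pi_0$ if there is none.
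>
> Estimate each $J(\pi_t)$ within $\epsilon/4$ and return the best policy.

## 5 Correction with a Simulator

A simulator makes the policy class unnecessary, because a short lookahead can choose the actions. Plain sparse sampling would make the lookahead quasi-polynomially expensive. We instead insert weak predictors into a multilevel Picard recursion (Beck et al., 2023).

Let $\vartheta=\sqrt\theta$ and $M=\lceil8A/(\theta(\vartheta-\theta)^2)\rceil$. A hypothesis is now a table of functions $u_{h,i}$, with $u_{H,i}=0$. It defines randomized evaluators by $U_{h,0}=U_{H+1,i}=0$ and
$$U_{h,i}(x)=\mathrm{clip}_{[0,1]}\max_a\Big\{r_h(x,a)+\vartheta^{i-1}u_{h,i}(x,a)+\sum_{j=1}^{i-1}\bar D_j(x,a)\Big\}.\tag{5.1}$$
Here $\bar D_j(x,a)$ averages $M^{i-j}$ independent copies of $U_{h+1,j}(x')-U_{h+1,j-1}(x')$ with $x'\sim P_{h,a}(\cdot|x)$. All recursive calls use fresh randomness.

**Lemma 6.** *Evaluating $U_{h,i}$ takes at most $(4AM)^i$ requests. If each $u_{h,i}$ with $h<H$ is a weak predictor of $(V^*_{h+1}-\mathbb EU_{h+1,i-1})/\vartheta^{i-1}$, then these targets lie in $[-1,1]$, and $\|U_{h,i}(x)-V_h^*(x)\|_{L^2}\le\vartheta^i$ for all $h,i,x$.*

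The planner searches for such a table using the outer loop of Algorithm 1. As in Mhammedi et al. (2024), the simulator measures Bellman residuals directly, so Lemma 5 is not needed. Appendix D gives the details.

## 6 Conclusion

For closed classes of dynamics, one dimension decides whether prior knowledge can be corrected from samples, and it determines the cost of policy search up to a polynomial.

Several limitations remain. Our algorithms enumerate hypotheses, so they are not computationally efficient. The planning bound has a factor $(1-\rho)^{-O(m)}$ that our lower bound does not match. The converse also needs closure: the class containing only the identity kernel on an infinite space has infinite dimension but is easy. Characterizing classes that constrain the representation of the next state is open.

## A List of appendices

- Appendix B proves Theorem 1(b), Corollary 1, and Proposition 1.
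- Appendix C proves Lemmas 2–5 and Theorem 1(a).
- Appendix D proves Lemma 6 and Theorem 2.

## B Proofs for Section 3

Separation gives only inequalities, and the actual margins could reveal the sign pattern to the agent. We first remove this information, adapting the counting argument of Alon et al. (1997).

**Lemma 7.** *There is a constant $d_0$ such that the following holds. If $\mathcal P$ is closed and $d$ is an integer with $d_0\le d\le d(\rho)$, then there is a set $S$ of even size $n\ge d^{1/4}$ with this property. For every $\sigma:S\to\{\pm1\}$ and all distributions $\nu_+,\nu_-$, some $P\in\mathcal P$ has each row $P(\cdot|x)$, $x\in S$, within total variation $d^{-1/4}$ of*
$$\tfrac{1+\rho\sigma(x)}2\nu_++\tfrac{1-\rho\sigma(x)}2\nu_-.$$

**Proof.** Take a $\rho$-separated set of size $d$ and one witness $P\phi$ for each sign pattern. Round the magnitudes down to a grid of $k=\lceil d^{1/4}\rceil$ values in $[\rho,1]$, with error at most $1/k$. This gives $2^d$ functions, any two of which have opposite signs somewhere.

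A *cube* is a subset of the $d$ points, with one positive and one negative grid value specified at each point. A family realizes the cube if it realizes every selection of these values.

Put $b=2dk^2$. We claim that any subfamily of size at least $b^t$ realizes at least $2^t$ cubes. For $t=0$, use the empty cube. For $t\ge1$, pair the functions and record, for each pair, a point of opposite signs and the two values there. There are at most $dk^2$ possible records. We obtain two subfamilies of size at least $b^{t-1}$ that are constant at a common point $x$, with opposite signs. Their cubes avoid $x$, and each cube realized by both extends to a new cube containing $x$. The counts therefore add, proving the claim.

At most $b^s$ cubes have size at most $s$. Hence some realized cube has size at least $\lfloor d/\log_2b\rfloor/\log_2b$. At least a $k^{-2}$ fraction of its points share the same two values $v_-\le-\rho$ and $v_+\ge\rho$. For large $d$, these points contain a set $S$ of the required size.

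Let $\ell$ be the affine map with $\ell(v_\pm)=\pm\rho$. Its slope is at most one, so $\ell(1)\le\rho+1-v_+\le1$, and likewise $\ell(-1)\ge-1$. For each $\sigma$, we thus have $P$ and $\phi'=\ell\circ\phi$ with $\|\phi'\|_\infty\le1$ and $|P\phi'-\rho\sigma|\le1/k$ on $S$. Compose $P$ with
$$Q(\cdot|y)=\tfrac{1+\phi'(y)}2\nu_++\tfrac{1-\phi'(y)}2\nu_-.\qquad\blacksquare$$

**Proof of Theorem 1(b).** Let $m\le H$ be the largest positive integer with $d(\epsilon^{1/m})\ge A^m$, or zero if there is none. Then $\mathfrak D\le A^{m+1}$. Put $d=A^m$ and $\tau=d^{-1/4}$. We may assume $m\ge2$, $d\ge d_0$ and $H\tau\le\epsilon/2$, since otherwise $\mathfrak D\le(A/\epsilon)^{O(1)}$.

Let $\rho=\epsilon^{1/m}$ and $j=\lfloor m/2\rfloor<H$. Then $\rho^j\ge4\epsilon$ and $A^{-j}\le\tau$. Take $S$ from Lemma 7 and $x_1\in S$. We build noisy versions of the combination locks of Krishnamurthy et al. (2016) and Sekhari et al. (2021).

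Draw independent, uniformly random balanced labelings $b_2,\dots,b_{j+1}:S\to\{\pm1\}$. A transition at step $h\le j$ *sends* $s\in\{-1,0,1\}$ if its successor has law $(1+\rho s\,b_{h+1}(y))/n$. Later transitions are uniform on $S$. The only reward is $\mathbf 1\{b_{j+1}(x)=1\}$ at step $j+1$.

Each action below either always sends $0$ or always sends a sign. Closure supplies the former kernels, and Lemma 7 supplies the latter up to error $\tau$. Passing to these members of $\mathcal P$ changes values by at most $H\tau$. It changes the law of a run with $q$ transitions by at most $q\tau$ in total variation.

Given the label of a successor, that successor has already appeared at its step with probability at most $2q/n$. Otherwise, by symmetry, it is uniform among the unseen states. Up to total variation $2q^2/n$, we may therefore use an *ideal experiment*, in which every transition returns a fresh state whose name is independent of its label.

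*Policy search.* Let $b_1=1$, and let $\Pi$ contain all fixed action sequences. In the null instance, every action sends $0$, so every policy has return $1/2$. In the other instance, a uniformly random key $(a_1^*,\dots,a_j^*)$ is drawn. Action $a_h^*$ sends $b_h(x)$, and the other actions send $0$. Playing the key has return $1/2+\rho^j/2$.

A successful learner outputs a policy with return at least $1/2+\epsilon/2$ in the second instance. Evaluating it with $O(\epsilon^{-2})$ further episodes distinguishes the instances with advantage at least $1/3$, using $q=H(N_{\rm ep}+O(\epsilon^{-2}))$ transitions. In the ideal experiment, an episode returns an independent fair reward unless it plays the whole key. Under the null, the key is independent of the run. The two ideal laws are thus within $qA^{-j}$.

*Planning.* Give each step and state an independent uniform key action. A transition sends $+1$ if its state has label $+1$ and its action is the key, and sends $-1$ otherwise. The two instances have $b_1=+1$ and $b_1=-1$. By backward induction, their optimal values differ by $\rho^j$. After passing to $\mathcal P$, they still differ by at least $3\epsilon$. A planner therefore distinguishes them with advantage at least $1/3$, using $q=N_{\rm sim}$ requests.

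Generate each label by copying the signal with probability $\rho$ and tossing a fair coin otherwise. Couple the two ideal experiments by sharing these coins, the names, and the keys. The labels of a state can differ only if all its ancestors have label $-1$ in the second instance and every action on its path was the key. In that instance, keys at states labeled $-1$ never affect the run, so they remain independent and uniform given the run. Each state at step $j+1$ thus differs with probability at most $A^{-j}$. The ideal laws are again within $qA^{-j}$.

In both problems,
$$\tfrac13\le qA^{-j}+4q^2/n+2q\tau\le7q^2d^{-1/4}.$$
Hence $\mathfrak D\le Ad\le A(21q^2)^4$. Since $H\le1/\epsilon$, the claim follows. ∎

**Proof of Corollary 1.** Suppose $d(\rho)<\infty$ with $\rho<1$, and take $m=\lceil\log(1/\epsilon)/\log(1/\rho)\rceil$. For small $\epsilon$, we have $m\le1/\epsilon$ and $\rho\le\epsilon^{1/m}\le\sqrt\rho$. Then $\mathfrak D\le\max\{A^m,d(\rho)\}$, and both upper bounds are polynomial. If no such $\rho$ exists, then $\mathfrak D=A^H$ and Theorem 1(b) applies. ∎

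**Proof of Proposition 1.** For the first claim, $\rho_0<1$. Put $g=\operatorname{artanh}\rho_0$ and $s=\rho_0/g\le1$. The tangents to $t\log t$ at $1\pm\rho_0$ meet at $s$, and their slopes differ by $2g$. So, for an affine function $\ell$,
$$t\log t\ge\ell(t)+g|t-s|,$$
with equality at $1\pm\rho_0$. Averaging the two equalities gives $\kappa=\ell(1)+g\rho_0$. Substituting $t=p/q$ and integrating against $q$ now shows that
$$D_{\rm KL}(p\|q)\le\kappa\quad\Longrightarrow\quad\|p-sq\|_1\le\rho_0.$$
Thus $\sigma P\phi\ge\rho$ implies $\sigma\hat P\phi\ge\rho-\rho_0$, proving the first claim.

Closure follows from data processing. A closed class contains the constant kernel that is uniform on two states. Each of its rows can be independently replaced by $\big(\frac{1\pm\rho_0}2,\frac{1\mp\rho_0}2\big)$ at KL cost $\kappa$. Hence every finite set is $\rho_0$-separated. ∎

For the second example after Proposition 1, let $x_1,\dots,x_n$ be $\rho$-separated by $\hat{\mathcal P}$. Averaging over uniform signs and applying Cauchy–Schwarz gives
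$$n\rho\le\sum_{\hat P}\mathbb E\Big\|\sum_i\sigma_i\hat P(\cdot|x_i)\Big\|_1\le|\hat{\mathcal P}|\sqrt{Cn}.$$

## C Proofs for Section 4

We use an elementary fact twice. Let $t$ range over the midpoints of $J$ equal cells of $[-1,1]$, and let $z\in[-1,1]$. If signs $c_t$ satisfy $c_t=\operatorname{sign}(z-t)$ whenever $|z-t|>e$, then
$$\Big|\frac1J\sum_tc_t-z\Big|\le e+\frac1J.\tag{C.1}$$
Indeed, $z=\frac12\int_{-1}^1\operatorname{sign}(z-s)\,ds$. Replacing the integrand by the sign of its cell changes it only within $e+1/J$ of $z$, and the changes on the two sides have opposite signs.

**Proof of Lemma 2.** Associate with $(P,\phi)$ the partial concept that equals $\operatorname{sign}P\phi$ where $|P\phi|\ge\rho$. These concepts have VC dimension $d$.

Let $s=O(d\log n)$ be the length in Lemma 1. Let $\mathcal C$ contain the reconstructions of all sequences of at most $s$ sample points with arbitrary labels, so $|\mathcal C|\le(2n+1)^s$. For a fixed concept, some member makes no error on the sample, where only points at which the concept is defined count as errors. A union bound over indices and labels shows that, except with probability $(2n+1)^s(1-\xi')^{n-s}$, every such member has error mass at most $\xi'$.

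Suppose first that $\rho\ge1/5$. For each action, take the classifier $c$ for $(P_{h,a},\phi)$. Where it makes no error, $c\,P_{h,a}\phi>-\rho$. So $\frac{1-\rho}2c$ approximates $P_{h,a}\phi$ within $\frac{1+\rho}2\le\theta$.

If $\rho<1/5$, put $J=\lceil1/\rho\rceil$ and take classifiers $c_t$ for $(P_{h,a},(\phi-t)/2)$ at the $J$ midpoints. Where none errs, (C.1) with $e=2\rho$ shows that their average has error at most $3\rho\le\theta$.

Let $\mathcal G$ contain all functions built from $\mathcal C$ in the relevant way, separately for each action. Each uses $O(A/\rho)$ classifiers. Take $\xi'$ to be a small constant times $\xi\rho/A$ and apply a union bound. Finally, define $u^\circ(x,a)=P_{h,a}\phi(x)$ on the exceptional set, and $u^\circ=u$ elsewhere. ∎

**Proof of Lemma 3.** Fix $P\in\mathcal P$ and put $\Delta=(\sqrt\rho-\rho)/2$. We first find a measure $\nu$ of mass at most $n_0=(d+1)^2/\Delta^2$ with
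$$\|(P(\cdot|x)-\nu)_+\|_1\le\sqrt\rho\qquad\text{for all }x.\tag{C.2}$$
Start from $\nu=0$. While some row violates (C.2), replace $\nu$ by its pointwise maximum with that row. After $n$ rows $q_1,\dots,q_n$, the mass lies between $n\sqrt\rho$ and $n$.

Partition $\mathcal X$ into sets $E_i$ on which $q_i$ attains the maximum. Then $\sum_iq_i(E_i)\ge n\sqrt\rho$, so $n'\ge\Delta n$ indices have $q_i(E_i)\ge\rho+\Delta$. Suppose $n\ge n_0$. A uniformly random set $I$ of $d+1$ such indices satisfies
$$\mathbb E\sum_{i,j\in I,\ i\ne j}q_i(E_j)\le\frac{(d+1)^2}{n'}\le\Delta.$$
Fix $I$ for which the sum is at most $\Delta$. The functions $\sum_{j\in I}\sigma_j\mathbf 1_{E_j}$ then $\rho$-separate $d+1$ states, a contradiction. This proves (C.2).

Let $\nu_{h,a}$ be this measure for $P_{h,a}$. Define $R_{h,a}=(P_{h,a}-\nu_{h,a})_+$ row by row, and set $\nu_h=\sum_a\nu_{h,a}$, $\bar R_h=\sum_aR_{h,a}$, and $\nu_0=\delta_{x_1}$. For any policy,
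$$p_{h+1}^\pi\le\nu_h+p_h^\pi R_h^\pi,$$
where $R_h^\pi\le\bar R_h$ has row sums at most $\sqrt\rho$. Choose $q=O(m)$ with $\rho^{q/2}\le\omega/2$. Unrolling $q$ times gives $p_h^\pi(S)\le\bar\nu_h(S)+\omega/2$ for all $S$, where
$$\bar\nu_h=\sum_{i=0}^{\min(q,h)-1}\nu_{h-1-i}\bar R_{h-i}\cdots\bar R_{h-1}.$$
This measure does not depend on $\pi$. Its mass is at most the moderate number $\Gamma=n_0A^{q+1}$.

Consider the novel policies with the same step $h$. Remove from each witness set all later witness sets. The remaining sets are disjoint. Each has probability at least $3\omega/2$ under its own policy, and hence $\bar\nu_h$-mass at least $\omega$. There are thus at most $H\Gamma/\omega$ novel policies in total. Take $T=\lfloor H\Gamma/\omega\rfloor+1$. ∎

**Proof of Lemma 4.** Let $e_l(x)$ be $V_l^\pi(x)$ minus the conditional expectation, given $x_l=x$, of the terms of $F_h$ from step $l$ on. At $l=\min(h+k,H+1)$, we have $\|e_l\|_\infty\le\theta^{h+k-l}$. If the window includes step $H$, then $e_H=0$. For the other steps in the window,
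$$e_l(x)=P_{l,a}e_{l+1}(x)-\theta^{h+k-1-l}u_{h,l}(x,a),\qquad a=\pi_l(x).$$
Take the target of $u_{h,l}$ to be $e_{l+1}/\theta^{h+k-1-l}$. Backward induction gives $\|e_l\|_\infty\le\theta^{h+k-l}$, and $l=h$ is the claim. ∎

**Proof of Lemma 5.** We abbreviate the martingale $y_l(x_l)$ to $y_l$.

*Case 1: $\theta\le1/9$.* Let $L$ be the least integer with $(3\theta)^L\le\omega$. Since $3\theta\le\sqrt\theta$, we have $L=O(m)$. Put
$$t_0=2\theta,\quad \beta=\theta\omega,\quad K=4^L,\quad b_l=(3\theta)^{L-l},\quad v_l=\mathbb E(|y_l|-b_l)_+.$$
At step $l$, use the targets $\pm\phi$, where $\phi=\mathrm{clip}_{[-1,1]}(y_{l+1}/b_{l+1})$.

Let $\tau$ be the indicator for $\phi$ and $z=b_{l+1}P_l\phi(x_l)$. If $\tau=1$, then $z>\theta b_{l+1}\ge\beta$. If $\tau=0$, then $z\le b_l$. Since $\beta\le b_l$, it follows that $(z-b_l)_+\le\tau(z-\beta)$. Also, $\mathbb E|z-y_l|\le v_{l+1}$. By (4.1),
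$$\mathbb E(y_l-b_l)_+\le2v_{l+1}+\mathbb E[\tau(y_l-\beta)]\le2v_{l+1}+\zeta.$$
The target $-\phi$ bounds the other tail. Thus $v_l\le4v_{l+1}+2\zeta$, and $v_L=0$ gives $v_0\le4^L\zeta$.

*Case 2: $\theta>1/9$.* Put $t_0=0$, $\alpha=(1-\theta)/2$, $b=\omega/2$, and $\beta=\alpha b^2/32$. Let $j$ be the least integer with $(1+\alpha)^{-j}\le\alpha b^2/4$. Set $L=2j$ and $K=70j/(\alpha b^2)$. Since $\log(1/\theta)\le18\alpha$, we have $L=O(m)$.

For a set $E$, the indicator $\tau_E$ for the target $2\cdot\mathbf 1_E-1$ at step $l$ satisfies
$$\tau_E=1\ \Rightarrow\ P_l(E|x_l)>\alpha,\qquad \tau_E=0\ \Rightarrow\ P_l(E|x_l)\le1-\alpha.\tag{C.3}$$
At each step $l<L$, we use the sets $\{y_{l+1}>t\}$ for the $J=\lceil1/\beta\rceil$ midpoints $t$. At each step $i<j$, we also use $E_i=\{|y_{i+1}|>b\}$, with indicator $w_i$. This gives at most $K$ targets.

*Step 1: second moments contract backward.* Let $\sigma_l^2=\mathrm{Var}(y_{l+1}\mid x_l)$. Let $c_l$ be the average of the signs $2\tau_{\{y_{l+1}>t\}}-1$. By Chebyshev's inequality and (C.3), each sign equals $\operatorname{sign}(y_l-t)$ when $|y_l-t|>\sigma_l/\sqrt\alpha$. So (C.1) gives $|c_l-y_l|\le\sigma_l/\sqrt\alpha+\beta$.

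Choose $c'$ within $\beta$ of $c_l$ and within $\sigma_l/\sqrt\alpha$ of $y_l$. Expanding $\alpha(y_l-c')^2\le\sigma_l^2$ yields
$$(1+\alpha)y_l^2\le\mathbb E[y_{l+1}^2\mid x_l]+2\alpha c_ly_l+2\alpha\beta.$$
For $i<l$, (4.1) gives $|\mathbb E[w_ic_ly_l]|\le3(\beta\,\mathbb Ew_i+\zeta)$. Hence
$$(1+\alpha)\,\mathbb E[w_iy_l^2]\le\mathbb E[w_iy_{l+1}^2]+\alpha(8\beta\,\mathbb Ew_i+6\zeta).$$
Iterating over the at least $j$ steps from $i+1$ to $L$, we obtain
$$\mathbb E[w_iy_{i+1}^2]\le\big((1+\alpha)^{-j}+8\beta\big)\mathbb Ew_i+6\zeta\le\tfrac12\alpha b^2\,\mathbb Ew_i+6\zeta.$$

*Step 2: the indicators $w_i$ are rarely one.* By (C.3), $\mathbb E[w_iy_{i+1}^2]\ge\alpha b^2\,\mathbb Ew_i$. Therefore $\mathbb Ew_i\le12\zeta/(\alpha b^2)$.

*Step 3: optional stopping.* Stop at the first $l\in\{1,\dots,j\}$ with $|y_l|\le b$, or at $j$ if there is none. By (C.3), given $x_0$, the probability that there is none and every $w_i$ is zero is at most $(1-\alpha)^j\le b$. Thus
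$$|y_0|\le2b+\sum_{i<j}\mathbb E[w_i\mid x_0].$$
Subtract $\omega=2b$, take positive parts and expectations, and apply Step 2. ∎

**Proof of Theorem 1(a).** Importance sampling with uniform actions uses $O(A^{2H}\Lambda/\epsilon^2)$ episodes. It therefore suffices to show, for each $m\le H$, that Algorithm 1 succeeds with a moderate multiple of $\Lambda$ episodes. Fix a round and condition on the earlier ones.

*Exceptional sets.* If we follow $\mu$ and then take $s$ actions by any rule, the resulting state has law at most
$$H^2A^s\lambda.\tag{C.4}$$
Each prediction or test is the mean of a variable bounded by $3H$. It involves at most $2k+2$ predictors, evaluated within $L+k$ steps of leaving $\mu$. Replacing any of them by their versions $u^\circ$ from Lemma 2 changes the mean by at most $6H^3(2k+2)A^{L+k}\xi$. Choose $\xi$, with $1/\xi$ moderate, so that this is at most $\zeta/8$.

*Good events.* We need three events.

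1. Let $\pi^\star$ be the best policy in $\Pi$. Construct the predictors of Lemma 4 for $\pi^\star$ backward in $l$, using the versions $u^\circ$ to define the next targets. The targets at step $l$ depend only on later classes, so they are independent of $\mathcal G_l$. Lemma 2 succeeds for all of them, at most $H^2$ in number.
2. Condition on $\mathcal G_1,\dots,\mathcal G_{H-1}$. For each hypothesis and $h>L+1$, apply Lemma 5 to the chain on steps $h-L,\dots,h$, with $y(x)=\mathbb E^\pi[Y_h\mid x_h=x]$. The listed targets are independent of $\mathcal G'$. Lemma 2 succeeds for all of them.
3. All estimates are accurate. They are computed by importance sampling from uniform actions, with weights at most $A^{L+k+1}$.

The logarithms of the numbers of hypotheses, targets and tests are at most a moderate multiple of $\Lambda$. By Lemma 2, Hoeffding's inequality and union bounds, a moderate multiple of $\Lambda$ episodes makes all three events hold with probability at least $1-1/(10T)$.

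*Optimism.* With the versions $u^\circ$, Lemma 4 and the Bellman equation give $|\mathbb E^{\pi^\star}[Y_h\mid x_h]|\le\beta$, so every test is at most zero. The actual hypothesis for $\pi^\star$ therefore has estimated tests at most $\zeta/4$, and is accepted. Consequently, the chosen hypothesis satisfies
$$\mathbb E^{\pi_t}F_1\ge J(\pi^\star)-\theta^k-3\zeta/8\ge J(\pi^\star)-2\omega.$$

*Progress.* Suppose $J(\pi_t)<J(\pi^\star)-\epsilon/2$. Telescoping gives
$$3H\sum_h\mathbb E^{\pi_t}Y_h=\mathbb E^{\pi_t}F_1-J(\pi_t)>\epsilon/4,$$
so $\mathbb E^{\pi_t}Y_h>4\omega$ for some $h$. If $h\le L+1$, the test with $w=1$ would bound this by $\beta+\zeta\le2\omega$. Hence $h>L+1$.

The chosen hypothesis has true tests at most $5\zeta/8$. They remain at most $\zeta$ when the predictors from $\mathcal G'$ are replaced by their versions $u^\circ$. So Lemma 5 applies. At step $h-L$, the set $S=\{|y_0|>2\omega\}$ has probability at most $K\zeta/\omega=\omega/(2T^2)$ under $\mu$. Under $\pi_t$, its probability is at least $2\omega$, because the mean of $y_0$ exceeds $4\omega$ and $|y_0|\le1$. Thus $\pi_t$ is novel.

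By Lemma 3, some $\pi_t$ is within $\epsilon/2$ of $\pi^\star$. The final evaluation, run with failure probability $1/10$, returns a policy within $\epsilon$. ∎

## D Proofs for Section 5

**Proof of Lemma 6.** The number of requests satisfies $n_0=0$ and
$$n_i\le A\Big[1+\sum_{j=1}^{i-1}M^{i-j}(1+n_j+n_{j-1})\Big].$$
By induction, $n_i\le A+\frac{3A}{4A-1}(4AM)^i\le(4AM)^i$.

The error bound holds for $i=0$ and for $h=H$. Assume it at step $h+1$, which also puts the targets at step $h$ in $[-1,1]$. The expected sum in (5.1) telescopes to $P_{h,a}\mathbb EU_{h+1,i-1}$. So the expression in braces estimates $r_h+P_{h,a}V^*_{h+1}$ with bias at most $\theta\vartheta^{i-1}$. Its variance is at most
$$\sum_{j=1}^{i-1}4\vartheta^{2j-2}M^{j-i}\le\frac{8\vartheta^{2i-2}}{M\theta}.$$
Bound the largest squared noise over actions by the sum. Since clipping cannot increase the error,
$$\|U_{h,i}(x)-V_h^*(x)\|_{L^2}\le\vartheta^{i-1}\Big(\theta+\sqrt{8A/(M\theta)}\Big)\le\vartheta^i.\qquad\blacksquare$$

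**Proof of Theorem 2.** Choose $k=O(m)$ with $2\vartheta^k\le\omega$. Put $\zeta=\omega^2/(2T^2)$ and $Z=(4AM)^k$. Since $M=O\big(A/(\theta^2(1-\rho)^2)\big)$,
$$Z\le\epsilon^{-O(1)}\big(A/(1-\rho)\big)^{O(m)}.$$
Start from any policy and run $T$ rounds. In each, form $\mu$, $\lambda$ and independent classes $\mathcal G_h$ as in Algorithm 1. Let $\mu_h$ be the state law under $\mu$.

For a hypothesis $(u_{h,i})_{i\le k}$ with $u_{h,i}\in\mathcal G_h$, define
$$W_h=\mathbb EU_{h,k},\qquad \delta_h=W_h-\max_a\big[r_h(\cdot,a)+P_{h,a}W_{h+1}\big],$$
where the continuation term is zero at $h=H$.

Estimate $W_1(x_1)$ within $\omega$ and each $\mathbb E_{\mu_h}(\delta_h-\omega)_+$ within $\zeta/4$. For the latter, draw states from $\mu_h$ and average evaluator calls at each state and at fresh successors. The requests made by (5.1) do not depend on the hypothesis, so one set of requests serves all hypotheses. Hoeffding's inequality and a union bound make all estimates accurate.

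Among hypotheses whose estimated residual terms are all at most $\zeta/2$, choose one with the largest estimate of $W_1(x_1)$. Let $\pi_t$ act greedily on fresh estimates of $r_h+P_{h,a}W_{h+1}$. With $O(A/\omega^2)$ evaluator calls per action, its expected loss relative to the greedy action is at most $\omega$. It is a randomized Markov policy.

*Optimism.* Construct the predictors of Lemma 6 backward in $h$, using the versions $u^\circ$ to define the next targets. As before, the targets at step $h$ are independent of $\mathcal G_h$. Write $W_h^\circ$ for the resulting means. Then $|W_h^\circ-V_h^*|\le\vartheta^k$, so their Bellman residuals are at most $\omega$.

Couple the evaluators for $u$ and $u^\circ$ by sharing their requests. Start them at a state from $\mu_h$, or at its successor under a fixed action. By (C.4), they differ with probability at most $ZH^2A^{k+1}\xi$. Choose $\xi$ so that this is at most $\zeta/(4(A+1))$. The actual hypothesis then satisfies
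$$\mathbb E_{\mu_h}(\delta_h-\omega)_+\le\zeta/4,\qquad W_1(x_1)\ge V_1^*(x_1)-\omega.$$
It is accepted, so the chosen hypothesis has $W_1(x_1)\ge V_1^*(x_1)-3\omega$.

*Progress.* Telescoping gives
$$W_1(x_1)-J(\pi_t)\le\sum_h\big(\mathbb E^{\pi_t}\delta_h(x_h)+\omega\big).$$
If $J(\pi_t)<V_1^*(x_1)-\epsilon/2$, then $\mathbb E^{\pi_t}\delta_h>4\omega$ for some $h$. Since $\delta_h\le1$, the set $\{\delta_h>2\omega\}$ has probability at least $2\omega$ under $\pi_t$. Its $\mu_h$-probability is at most $\zeta/\omega$. Thus $\pi_t$ is novel.

By Lemma 3, some $\pi_t$ is $\epsilon/2$-optimal. Evaluate all the policies within $\epsilon/4$, and return the best one with its estimate. Both are accurate within $\epsilon$.

Allow failure probability $1/(10T)$ per round and $1/10$ for the final evaluation. All sample sizes, including the requests needed to execute earlier policies, are polynomial in $Z$ and moderate numbers. This gives the stated bound. ∎
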